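# Metastable states with many zero modes in coupled spherical spin-glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The glassy TAP states of $k$ weakly coupled spherical $3+4$ spin-glasses are counted rigorously at the quenched level. We work below the dynamical temperature, with a small quartic term and suitably chosen, nearly equal, block strengths. There are successive intervals of free energy in which typical states have exactly $0,1,\dots,k-1$ isolated zero modes. In all intervals but the first, states are exponentially rarer than saddles, and their number is given neither by a supersymmetric nor by a supersymmetry-breaking saddle point.

---

The metastable states of mean-field spin-glasses, that is, the local minima of the Thouless–Anderson–Palmer (TAP) free energy [1], are usually sorted into two kinds. States of the first kind have a gapped Hessian. They are counted by a saddle point that preserves the Becchi–Rouet–Stora–Tyutin supersymmetry (SS), as in the spherical $p$-spin model [2]. States of the second kind have one isolated zero mode. They are counted by a supersymmetry-breaking (SSB) saddle point, as in the Sherrington–Kirkpatrick (SK) model [3–5]. Annibale, Gualdi and Cavagna [6] found both kinds in the annealed complexity of the spherical $3+4$ model, SS below a threshold free energy and SSB above it. They selected the physical saddle point by Plefka's criterion [7], and proposed this sequence as the general structure of metastable states.

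Later work has kept the single zero mode. It is the Goldstone mode of the broken supersymmetry [8], and it underlies the two-group theory of marginal states [9]. The recent quenched replica solution of the SK model finds exactly one at every free energy [10]. Vector spins have further null modes, but these are due to rotational invariance [11].

On the rigorous side, Boursier [12] has interpreted the SS formula as a large-deviation rate, and has given spherical examples where the annealed complexity exceeds it. The first moment of the number of stationary points on a sphere is known [13]. Matching second moments were obtained for pure models [14], for deep minima of nearly pure models [15], and for minima of given radial derivative [16]. These results do not determine the isolated eigenvalues of typical TAP minima.

In this paper we construct an example that shows how far the classification of [6] extends. We couple $k$ copies of the model of [6] on a single sphere. The SSB saddle point survives and satisfies Plefka's criterion, but the solutions it counts are saddles. The true states are exponentially fewer, and they can have any prescribed number of zero modes. We use the second-moment method of [14,15], and also condition on a large deviation of the radial part of the Hessian. Large deviations of an isolated eigenvalue were used to count rare saddles in [17].

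One remark should be made at the outset. A system of $k$ *independent* SSB models has $k$ zero modes for a trivial reason, and its states are still counted by the SSB saddle point. In our example that saddle point keeps a single zero mode. The multiple zero modes belong to other stationary points, and they are forced by the requirement of stability.

The spins form $k$ blocks $\sigma_s\in\mathbb R^N$, subject to the single constraint $\sum_s|\sigma_s|^2=kN$. The Hamiltonian is
$$
\frac{\mathcal H(\sigma)}{T}=-N\sum_{s=1}^kH_s\Big(\frac{\sigma_s}{\sqrt N}\Big)+\frac N{2\delta}\sum_{s=1}^k\Big(\frac{|\sigma_s|^2}{N}-1\Big)^2 .\tag{1}
$$
The $H_s$ are independent centered Gaussian polynomials with
$$
\mathbb E\,H_s(x)H_s(x')=\frac1N\,\xi_s(x\cdot x'),\qquad \xi_s(q)=\frac{\beta_s^2}{2}\,(q^3+\epsilon^2q^4).
$$
At $\delta=0$ the blocks decouple, and each is the model of [6] at inverse temperature $\beta_s$. For $\delta>0$ they can exchange a little of their length.

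Let $\sqrt N x_s$ be the magnetization of block $s$, and put $q_s=|x_s|^2$. At fixed lengths $Q_s=|\sigma_s|^2/N$, each block has the usual TAP free energy. Optimizing over the lengths, we define the TAP free energy, in units of $NT$, as $f=-F$, where
$$
F(x)=\sum_sH_s(x_s)+G(q),\qquad G(q)=\max_{Q_s>q_s,\ \sum Q_s=k}\ \sum_s\Big[G_s(q_s,Q_s)-\frac{(Q_s-1)^2}{2\delta}\Big],\tag{2}
$$
$$
G_s(q,Q)=\tfrac12\log(Q-q)+\tfrac12\big[\xi_s(Q)-\xi_s(q)-(Q-q)\xi_s'(q)\big].
$$
For small $\delta$ the maximization is strictly concave. At its solution we put $\chi_s=Q_s-q_s$ and $P_s=\chi_s^2\,\xi_s''(q_s)$.

A *solution* is a stationary point of $F$ such that
$$
q_s\ge\tfrac12,\qquad P_s\le1\qquad\text{for all }s.\tag{3}
$$
The first condition selects the glassy branch, and the second is Plefka's criterion. A *state* is a solution that is a local minimum of $f$.

We say that states have *quenched complexity* $\Sigma(f)$ if the following holds for every $\eta'>0$ and all small enough $\eta>0$. With probability tending to one, the number of states with free energy within $\eta$ of $f$ lies between $e^{N(\Sigma(f)-\eta')}$ and $e^{N(\Sigma(f)+\eta')}$. We say that *typical states have $d$ zero modes* if, with the same quantifiers and for small $\eta'$, all but an exponentially small fraction of them have exactly $d$ eigenvalues of $\nabla^2f$ in $[-\eta',\eta']$ and no others in $[-c,c]$. Here $c>0$ does not depend on $\eta'$. The same terms apply to solutions.

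**Theorem.** *Let $k\ge2$ and $\beta^2>8/3$. There are $\beta_1=\beta_2<\beta_3<\dots<\beta_k$, as close to $\beta$ as we wish, with the following property. For every small enough $\epsilon>0$ there are nonempty open intervals $I_0<I_1<\dots<I_{k-1}$ such that, for every small enough $\delta>0$ and every $f\in I_d$:*

1. *The quenched complexities $\Sigma(f)$ of states and $\Sigma_{\rm sol}(f)$ of solutions exist and are positive.*
2. *Typical states have exactly $d$ zero modes.*
3. *If $d=0$, then $\Sigma(f)=\Sigma_{\rm sol}(f)$ is given by an SS saddle point of the action (7) below.*
4. *If $d\ge1$, then $\Sigma_{\rm sol}(f)$ is given by an SSB saddle point with all $P_s<1$. Typical solutions have one zero mode and $d$ strictly unstable directions. Moreover $\Sigma(f)<\Sigma_{\rm sol}(f)$, and no saddle point of (7) that obeys (3) and has free energy $f$ gives the complexity $\Sigma(f)$.*

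*If the free energy is left unconstrained, states are again exponentially rarer than solutions, and typical states have $k-1$ zero modes.*

The condition $\beta^2>8/3$ says that the temperature is below the dynamical temperature $0.612$ of the unperturbed model. We first compute the action, then analyze it for $\delta=0$ and for $\delta>0$. Finally we prove that it gives the quenched count.

To describe a point $x$, consider one block and drop its index. Define
$$
w_3=\tfrac12\beta^2q^3,\quad w_4=\tfrac12\beta^2\epsilon^2q^4,\quad M_j=3^jw_3+4^jw_4,\quad \pi_p=pw_p/M_1,
$$
$$
\Delta=M_2-M_1=q^2\xi''(q),\qquad V=M_3-M_2^2/M_1=\pi_3\pi_4M_1 .
$$
Rescale the block so that the point lies on the unit sphere. Let $h_p$ and $\gamma_p$ be the value and the tangential gradient of the part of $H$ of degree $p$. Let $W$ be the tangential block of the Euclidean Hessian of $H$. Put
$$
e=h_3+h_4,\qquad \mu=3h_3+4h_4,\qquad \gamma=\gamma_3+\gamma_4,\qquad b=(\pi_3\gamma_4-\pi_4\gamma_3)/\sqrt V .
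$$
At a fixed point, $h_3,h_4,\gamma,b,W$ are independent. The variance of $h_p$ is $w_p/N$. The coordinates of $\gamma$ and $b$ have variances $M_1/N$ and $1/N$. The matrix $W$ is GOE with off-diagonal variance $\Delta/N$.

Write $\partial_s=2q_s\,\partial/\partial q_s$ and $g=\chi/q$, so that $P=\Delta g^2$. The TAP equations are
$$
\gamma_s=0,\qquad \mu_s=-\partial_sG=1/g_s+\Delta_sg_s .\tag{4}
$$
At a solution, the tangential blocks of the rescaled Hessian of $F$ are $W_s-\mu_s$. Each is coupled to its own radial direction by the vector $\sqrt{V_s}\,b_s$. Eliminating the tangential directions leaves the $k\times k$ Schur complement
$$
S_{ss'}=\mathbf 1_{s=s'}\,(9h_3+16h_4+VR)_s+\partial_s\partial_{s'}G,\qquad R=b\cdot(\mu-W)^{-1}b .\tag{5}
$$

Call a point *gapped* if $\mu_s-W_s\ge c_0$ for all $s$, where $c_0>0$ is a small constant. At a gapped solution with bounded Hessian, $\nabla^2F$ is congruent to $\bigoplus_s(W_s-\mu_s)\oplus S$ through a bounded matrix with bounded inverse. By the min-max principle, corresponding eigenvalues agree up to bounded positive factors. So $S$ determines the zero modes and the unstable directions, and a gapped state has $S\le0$.

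The Kac–Rice weight of one block has the exponent
$$
\theta=\tfrac12-\tfrac12\log M_1+\Omega-\tfrac12K,\qquad K=\frac{h_3^2}{w_3}+\frac{h_4^2}{w_4},\qquad \Omega=-\log g+\tfrac12\Delta g^2 .\tag{6}
$$
The first two terms come from the area of the sphere and the density of $\gamma$ at zero. For $P\le1$, $\Omega$ is the average of $\log|\mu-\lambda|$ over the semicircle law of variance $\Delta$. With $\mu_s$ given by (4), the action is
$$
\mathcal A(q,e;u)=\Theta+uF,\qquad \Theta=\sum_s\theta_s,\qquad F=\sum_se_s+G(q).\tag{7}
$$
A *saddle point* is a stationary point of $\mathcal A$ in $(q,e)$, and the complexity it gives is $\Theta$. Our $u$ has the opposite sign to that of [6].

The maximum $\Phi(q;u)$ of $\mathcal A$ over $e$ is attained at
$$
h_p=w_p(u+p\alpha),\qquad \alpha=(\mu-uM_1)/M_2 .\tag{8}
$$
The fermionic and bosonic parameters of [6] are $qg$ and $-q\alpha$. Hence their Ward identity reads $\zeta=0$, where $\zeta_s=\alpha_s-g_s$. A saddle point is SS if $\zeta=0$ and SSB otherwise.

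Let $\bar S$ be the matrix (5) evaluated at (8) and at $R=g$. Then
$$
\partial_s\Phi=\sum_{s'}\bar S_{ss'}\,\zeta_{s'} .\tag{9}
$$
This is the form taken here by the relation of [4,8] between broken supersymmetry and the zero mode.

To check (9), write $ue-K/2=\frac12\sum_pw_p(u+p\alpha)^2-\alpha\mu$, which is stationary in $\alpha$. Use $\partial M_j=2M_{j+1}$, $\partial\Omega/\partial\mu=g$ and $\partial\Omega/\partial\Delta=-g^2/2$. The dependence through the $\mu_{s'}$ contributes $\sum_{s'}\zeta_{s'}\partial_s\partial_{s'}G$. The remaining terms are
$$
-M_2/M_1-g^2(M_3-M_2)+\alpha(uM_2+\alpha M_3)=\zeta\,(uM_2+\alpha M_3+Vg),
$$
where we used $uM_1+\alpha M_2=1/g+\Delta g$. This proves (9).

We begin with the uncoupled case $\delta=0$, where it suffices to study one block with $\chi=1-q$. On $[\frac12,1)$ we have $P'<0$, and $P(\frac12)\ge3\beta^2/8>1$. Thus (3) means $q\ge q_{\rm th}$, where $q_{\rm th}>\frac12$ solves $P=1$. Substituting (4) and (8) gives
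$$
\zeta=\frac{M_1}{M_2}\,[U(q)-u],\qquad U=\frac1{gM_1}-g,\tag{10}
$$
$$
\bar S=V\zeta-A(q),\qquad A=\frac{1-P}{g}\Big(\frac2\chi-\frac{M_2}{M_1}\Big).\tag{11}
$$
Put $u_{\rm th}=U(q_{\rm th})$. The following lemma recovers the two branches found in [6].

**Lemma 1.** *Let $\beta^2>8/3$, let $u\ne u_{\rm th}$ range over a bounded set, and let $\epsilon>0$ be small. On $q_{\rm th}\le q<1$ the one-block action has a unique maximum, which is nondegenerate and has $P<1$. If $u>u_{\rm th}$, it has $\zeta=0$ and $\bar S<0$. If $u<u_{\rm th}$, it has $\zeta>0$, $\bar S=0$ and $q=q_{\rm th}+O(\epsilon^2)$.*

*Proof.* Let $\kappa=\Delta/M_1=2+\pi_4$. The derivative $U'$ has the sign of $q-\kappa\chi+\chi^2\xi'/q$. This is at least
$$
(2q-1)(2q^2-3q+2)+(\tfrac32\beta^2-4)\,q\chi^2-\pi_4\chi,
$$
which is positive on $[\frac12,1]$ for small $\epsilon$. So $U$ increases from $u_{\rm th}$ to $+\infty$.

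On $[q_{\rm th},1)$ the three factors $1-P$, $1/g$ and $2/\chi-M_2/M_1$ of $A$ are nonnegative and have positive derivatives. The last two are bounded away from zero. Since $A'\sim4\chi^{-3}$ as $q\to1$, we have $A'\ge c\chi^{-3}$. On the other hand $(V\zeta)'=O(\epsilon^2\chi^{-2})$. Hence $\bar S'\le-\frac c2\chi^{-3}$, and $\bar S$ decreases from $V\zeta(q_{\rm th})$ to $-\infty$.

If $u>u_{\rm th}$, then $\bar S<0$ throughout and $\zeta$ has one simple zero. If $u<u_{\rm th}$, then $\zeta>0$ throughout and $\bar S$ has one simple zero, within $O(\epsilon^2)$ of $q_{\rm th}$. In both cases $\partial\Phi=\bar S\zeta$ changes sign once, from positive to negative, with nonzero slope. ∎

We can now choose the parameters. At $\epsilon=0$ the threshold of block $s$ is $u_s^*=(1-q_{\rm th})/q_{\rm th}$, which is strictly decreasing in $\beta_s$. Taking $\beta_1=\beta_2<\beta_3<\dots<\beta_k$ close to $\beta$, we get $u_1^*=u_2^*>u_3^*>\dots>u_k^*>0$. Fix
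$$
u_0\ \text{slightly above }u_1^*,\qquad u_d\in(u^*_{d+2},u^*_{d+1})\ \ (1\le d\le k-2),\qquad u_{k-1}=0,
$$
and then take $\epsilon$ small. At $u_0$ every block is SS. At $u_d$ with $d\ge1$, exactly the blocks $1,\dots,d+1$ are SSB.

All these maxima are as close as we wish to $P=1$. Since $\mu^2/M_1=\kappa(1+P)^2/P$, we may assume that in every block, to any prescribed accuracy,
$$
\pi_4\approx0,\qquad h_4^2/w_4\approx0,\qquad \mu^2/M_1\approx8,\qquad K\approx\tfrac83,\qquad \theta\approx\tfrac12\log2-\tfrac13>0 .\tag{12}
$$

Before switching on the coupling we must enlarge the action, because a solution can gain stability through an atypical value of $R$. Put
$$
v=(\mu-W)^{-1}b,\qquad \rho=|v|^2,\qquad n=v/|v|,\qquad a=n\cdot Wn,
$$
so that $R=\rho(\mu-a)$. Lemma 3 below shows that, near their typical values, the probability of $(\rho,a)$ has the exponent
$$
J=\Omega+\frac12+\frac12\log\frac{\rho}{1+\Delta\rho}-\frac\rho2(\mu-a)^2-\frac{a^2}{4\Delta}.\tag{13}
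$$
For $P<1$, both $J$ and its gradient vanish at $\bar\rho=g^2/(1-P)$, $\bar a=2\Delta g$, where $R=g$. At that point
$$
J_{\rho\rho}=-\frac{(1+P)(1-P)^3}{2g^4},\qquad J_{aa}=-\frac{g^2(1+P)}{2P(1-P)},\qquad J_{\rho a}=\frac{1-P}{g}.
$$
The determinant is $(1-P)^4/(4Pg^2)>0$, so this is a nondegenerate maximum. Inverting the matrix gives
$$
\nabla R\cdot(-\nabla^2J)^{-1}\nabla R=2g^2/(1-P).\tag{14}
$$

We call $X=(q,e,\rho,a)\in\mathbb R^{4k}$ the *data* of a solution. They determine $F$ and $S$. We set
$$
\hat\Sigma(X)=\sum_s(\theta_s+J_s),\qquad \hat{\mathcal A}=\hat\Sigma+uF .
$$
Fix $d$. At $\delta=0$ and $u=u_d$, Lemma 1 gives a nondegenerate local maximum $X^0$ of $\hat{\mathcal A}$. From now on $\epsilon$ is fixed. We choose first a small neighbourhood $\mathcal N$ of $X^0$, then a small interval of values of $u$ around $u_d$, and $\delta$ last.

**Lemma 2.** *For $\delta>0$ the function $\hat{\mathcal A}$ has a unique maximum $X^{\rm sol}$ on $\mathcal N$, and a unique maximum $X^{\rm st}$ on $\mathcal N\cap\{S\le0\}$. Both are continuous in $u$ and tend to the uncoupled maximum as $\delta\to0$.*

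*If $d=0$, they coincide, with $\zeta=0$ and $S<0$.*

*If $d\ge1$, then $\zeta\neq0$ at $X^{\rm sol}$, and $S(X^{\rm sol})$ has exactly $d$ positive eigenvalues and one zero eigenvalue. The kernel of $S(X^{\rm st})$ has dimension exactly $d$.*

*Proof.* The maximizer in (2) is determined by $\sum Q_s=k$ and by the condition that $\delta\,\partial_QG_s-(Q_s-1)$ be independent of $s$. It is therefore smooth in $(q,\delta)$, including at $\delta=0$. Define
$$
\Lambda_s=2q_s\,\partial_q\partial_QG_s=\frac{q_s(1-P_s)}{\chi_s^2},\qquad \nu_s=\frac1{1-\delta\,\partial_Q^2G_s},\qquad z_s=\frac{\nu_s\Lambda_s}{(\sum_{s'}\nu_{s'})^{1/2}}>0 .
$$
Differentiating the equations for $Q$ gives
$$
S={\rm diag}(D_s)-\delta\,zz^{\mathsf T},\qquad D_s=\big[7\mu-12e+VR+(2q\partial_q)^2G_s+\delta\nu\Lambda^2\big]_s ,\tag{15}
$$
where the derivatives of $G_s$ are taken at fixed $Q$.

For the SS blocks, $D_s<0$ near $X^0$. Eliminating these blocks shows that $S$ is congruent to the direct sum of a negative definite matrix and
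$$
{\rm diag}(Y_s)-\delta\,\mathbf 1\mathbf 1^{\mathsf T},\qquad Y_s=\frac{D_s}{z_s^2}\Big(1+\delta\sum_{s'\ {\rm SS}}\frac{z_{s'}^2}{|D_{s'}|}\Big).\tag{16}
$$
Here $s$ runs over the SSB blocks, and $\mathbf 1=(1,\dots,1)$.

Each $Y_s$ is affine in $e_s$ with nonzero slope, so we may use it as a coordinate in place of $e_s$. Let $\mathcal N$ be a small closed ball in these coordinates. On it $\hat{\mathcal A}$ is uniformly strictly concave, because $X^0$ is a nondegenerate maximum. By (16), the set $\{S\le0\}$ is convex and contains $\{Y=0\}$, where the uncoupled maximum lies. This proves uniqueness, continuity and convergence.

At $X^{\rm sol}$ the pairs $(\rho,a)$ take their typical values, and (9) gives $S\zeta=0$. If $d=0$, then $S<0$, so $\zeta=0$ and we are done.

If $d\ge1$, then $\zeta_s$ is bounded below by a positive constant in the SSB blocks, and is $O(\delta)$ in the others. From (15),
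$$
Y_s^{\rm sol}=\delta\,\frac{z\cdot\zeta}{z_s\zeta_s}+O(\delta^2)>0 .\tag{17}
$$
Thus the matrix (16), of size $d+1$, is positive definite on $\mathbf 1^\perp$. It is also singular, since $S\zeta=0$. This gives the claim about $S(X^{\rm sol})$.

In particular $X^{\rm sol}$ violates the constraint, so $S(X^{\rm st})$ is singular. For $d=1$, (16) is a $2\times2$ matrix with a nonzero off-diagonal entry, so its kernel has dimension one.

Let $d\ge2$. We show that $Y=0$ at $X^{\rm st}$. The matrix (16) is then $-\delta\mathbf 1\mathbf 1^{\mathsf T}$, whose kernel has dimension $d$.

Let $\tilde{\mathcal A}(Y)$ be the maximum of $\hat{\mathcal A}$ over the other coordinates. At $\delta=0$ it is a sum over blocks, and its Hessian at $Y=0$ is $-{\rm diag}(z_s^4/\Gamma_s)$. Here
$$
\Gamma=\nabla D\cdot(-\nabla^2\hat{\mathcal A})^{-1}\nabla D=\frac{|\partial\bar S|}{\zeta}+\frac{144\,w_3w_4}{M_2}+\frac{2V^2g^2}{1-P}.\tag{18}
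$$
To obtain (18), use as coordinates $\frac12\log q$ and the deviations of $e$ and $(\rho,a)$ from their optimal values. The Hessian is then block diagonal. Its three blocks are given by $\partial^2\Phi=\zeta\,\partial\bar S$, by $\partial^2\mathcal A/\partial e^2=-M_2/(w_3w_4)$, and by (14).

The gradient of $\tilde{\mathcal A}$ vanishes at the point (17). Therefore
$$
\ell_s^2:=\frac1\delta\,\frac{\partial\tilde{\mathcal A}}{\partial Y_s}(0)=(z\cdot\zeta)\,\frac{z_s^3}{\zeta_s\Gamma_s}\Big|_{\delta=0}+O(\delta)>0 .\tag{19}
$$

We compare the leading terms at $u=u_d$ as $\epsilon\to0$. By (10) and (11), the equation $\bar S=0$ makes $1-P_s$, and hence $z_s$, asymptotic to $\epsilon^2(u_s^*-u_d)$ times a positive continuous function of $\beta_s$. The last two terms in (18) are then $O(\epsilon^2)$. So $\zeta_s\Gamma_s$ tends to $\partial A(q_{\rm th})$, which is also a positive continuous function of $\beta_s$.

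Since $u_s^*\le u_1^*$ and the $\beta_s$ are close together, the leading terms satisfy $\ell_1=\ell_2$ and $0<\ell_s<2\ell_1$. There are at least three SSB blocks. Hence each $\ell_s$ is strictly smaller than the sum of the others. This persists for $u$ near $u_d$ and small $\delta$.

The $\ell_s$ are therefore the side lengths of a closed planar polygon. That is, there are complex numbers $\phi_s$ with $|\phi_s|=\ell_s$ and $\sum\phi_s=0$. If (16) is negative semidefinite, testing it on $\phi$ gives $\sum_s\ell_s^2Y_s\le0$. By concavity,
$$
\tilde{\mathcal A}(Y)\le\tilde{\mathcal A}(0)+\delta\sum_s\ell_s^2Y_s\le\tilde{\mathcal A}(0).
$$
So the constrained maximum is at $Y=0$. ∎

It remains to show that these maxima describe a typical sample. We use the Kac–Rice formula [18]. For a smooth Gaussian field with nondegenerate values, it gives the expected number of zeros with a given property. This number is the integral of the density of the field at zero, times the conditional expectation of the absolute Jacobian on that property. We also use Gaussian concentration, the semicircle law, and the convergence of the GOE norm to $2\sqrt\Delta$ [19].

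Below, $o(1)$ denotes a quantity that vanishes when $N\to\infty$ and then the window size $\eta\to0$. We write $\mathcal G$ for the event that the cubic and quartic parts of $H_s$, with their first three derivatives in operator norm, are bounded by a large constant on the ball of radius $\sqrt k$. By the usual net argument, the constant can be chosen so that $\mathbb P(\mathcal G^c)\le4^{-N}$.

**Lemma 3.** *The following estimates hold locally uniformly in $\mu=1/g+\Delta g$ and $\Delta$.*

*(a) Let $P\le1$. Suppose that the norm of a random symmetric matrix $M$ has bounded moments, and that its compression to a subspace of bounded codimension is $\mu$ minus a GOE matrix of variance $\Delta/N$. Then $\mathbb E|\det M|^m\le e^{mN(\Omega+o(1))}$ for every fixed $m$. For a block-diagonal compression the exponents add.*

*(b) Let $P<1$. Outside an event of exponentially small probability, $\mu-W\ge c_0$ and $(\rho,a)$ lies in any given neighbourhood of $(\bar\rho,\bar a)$.*

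*(c) Let $P<1$. The probability that $(\rho,a)$ lies within $\eta$ of a given value near $(\bar\rho,\bar a)$ is $e^{N(J+o(1))}$. This remains true if we also require $\mu-W\ge c_0$ and $\det(\mu-W)\ge e^{N(\Omega-\eta)}$.*

*Proof.* (a) Let $\lambda_i$ be the GOE eigenvalues and $j$ the codimension. Interlacing of singular values gives
$$
|\det M|\le\big[(1+\|M\|)/\eta\big]^{2j}\prod_i(|\mu-\lambda_i|+\eta).
$$
The logarithm of the product is a Lipschitz function of the underlying standard Gaussians, with a constant independent of $N$. Its mean is $N(\Omega+o(1))$. Gaussian concentration and the Cauchy–Schwarz inequality give the claim.

(b) We have $\mu>2\sqrt\Delta$. The forms $b\cdot(\mu-W)^{-1}b$ and $b\cdot(\mu-W)^{-2}b$ concentrate exponentially at $g$ and at $-\partial g/\partial\mu=\bar\rho$.

(c) Given $W$, the density of $v$ is $|\det(\mu-W)|$ times the density of $b$ at $(\mu-W)v$. Write $Wn=an+\psi$ with $\psi\perp n$. Then
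$$
|(\mu-W)v|^2=\rho(\mu-a)^2+\rho|\psi|^2 .
$$
Averaging over $\psi$ produces the factor $(1+\Delta\rho)^{-(N-2)/2}$, and changes the variance of its coordinates to $\Delta/[N(1+\Delta\rho)]$. The compression of $W$ to $n^\perp$ remains an independent GOE matrix. The sphere $|v|^2=\rho$ and the density of $a$ supply the other terms of (13), except for $\Omega$. Part (a) now gives the upper bound.

Under the modified law, the Schur complement of the $n^\perp$ block of $\mu-W$ converges in probability to $\mu-a-\Delta g/(1+\Delta\rho)$. At $(\bar\rho,\bar a)$ this equals $(1-P)^2/g>0$. So near that point both additional requirements hold with probability tending to one. This gives the lower bound. ∎

The main probabilistic step is the following quenched lower bound.

**Lemma 4.** *Let $X\in\mathcal N$ with $S(X)$ invertible, and let $\eta'>0$. With probability tending to one, there are at least $e^{N(\hat\Sigma(X)-\eta')}$ solutions that have data within $\eta'$ of $X$ and satisfy $\mu_s-W_s\ge c_0/2$ for all $s$.*

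*Proof.* We first work in one block, on the sphere prescribed by $X$, rescaled to radius one. Let $Z$ count the gapped points with $\gamma=0$ whose values $(h_3,h_4,\rho,a)$ are within $\eta$ of those prescribed by $X$. By Kac–Rice and Lemma 3,
$$
\mathbb EZ=e^{N(\theta+J+o(1))}.\tag{20}
$$
For the upper bound we separate the determinant from the event by Hölder's inequality, with $m$ large. By (12), $\theta+J>0$ when $\mathcal N$ is small. Bézout's theorem gives $Z\le2\cdot3^N$, so (20) also holds for $Z\mathbf 1_{\mathcal G}$. We claim that
$$
\mathbb E\,Z^2\mathbf 1_{\mathcal G}\le e^{2N(\theta+J+o(1))}.\tag{21}
$$

Consider pairs $x,x'$ of counted points, with overlap $r=x\cdot x'$. Primes refer to the second point. On $\mathcal G$, distinct gapped stationary points are a fixed distance apart. Hence the pairs with $|r|$ close enough to one number at most $2Z$, and can be ignored. We divide the remaining pairs into three classes.

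*Pairs with $|r|\ge r_0$.* Here we drop the conditions on $(\rho,a)$. Let $t,t'$ be unit tangent vectors at $x,x'$ in their common plane, and let $E$ be the orthogonal complement of that plane.

The components of $\gamma$ and $\gamma'$ in $E$ have correlation $\pi_3r^2+\pi_4r^3$, whose modulus is at most $r^2$. The six scalars $h_p,h_p',\gamma\cdot t,\gamma'\cdot t'$ are independent of these components. They are nondegenerate for $|r|<1$, since a binary form of degree at least three can have arbitrary values and derivatives in two distinct directions. Let $-N\mathcal Q$ be the exponent of their Gaussian density at the prescribed values.

The compressions of $W$ and $W'$ to $E$ are unaffected by the conditioning, so Lemma 3(a) applies. Including the volume factor $(1-r^2)^{N/2}$, the expected number of pairs has exponent at most $2\theta+\Psi(r)+o(1)$, where
$$
\Psi(r)=-\tfrac12\log(1+r^2)+K-\mathcal Q .
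$$
We show that $\Psi(r)\le-cr^2$.

Keeping only the $h_p$ and $h'_p$ gives $\mathcal Q\ge\sum_ph_p^2/[w_p(1+r^p)]$. Therefore $K-\mathcal Q\le\sum_pr^ph_p^2/w_p$. By (12), this is at most $0.3\,r^2$ for $-1<r\le0.1$. That suffices, since $\frac12\log(1+r^2)\ge0.34\,r^2$.

For $0.1\le r<1$, consider the linear functional
$$
\Big(x+\lambda\,\frac{x'-rx}{1-r^2}\Big)\cdot\nabla H(x)+\Big(x'+\lambda\,\frac{x-rx'}{1-r^2}\Big)\cdot\nabla H(x').
$$
Its prescribed value is $2\mu$. Its variance is $2M_1(\pi_3\mathcal D_3+\pi_4\mathcal D_4)/N$, where
$$
\mathcal D_p=p(1+r^p)+2p\lambda r^{p-1}+\lambda^2\Big[\frac{1-r^p}{1-r^2}+(p-1)r^{p-2}\Big].
$$
Hence $\mathcal Q\ge\mu^2/[M_1(\pi_3\mathcal D_3+\pi_4\mathcal D_4)]$. Choose
$$
\lambda=-\frac{3r^2(1+r)}{1+3r+3r^2},\qquad\text{so that}\qquad \mathcal D_3=\frac{3(1+r)^3}{1+3r+3r^2}.
$$
Then $\mathcal D_4$ is bounded. By (12), $K-\mathcal Q\le\frac83r^3/(1+r)^3$, up to a uniformly small error. Finally, on $[0.1,1]$,
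$$
\frac12\log(1+r^2)>\frac{r^2}{2+r^2}\ge\frac{8r^3}{3(1+r)^3}.
$$
The second inequality is equivalent to $(1-r)(3-4r+5r^2)\ge0$. So this class has exponent at most $2\theta-cr_0^2+o(1)$.

*Pairs with nearly orthogonal frames.* Let
$$
\omega=\max\big(|x\cdot x'|,\ |x\cdot n'|,\ |n\cdot x'|,\ |n\cdot n'|\big),
$$
and suppose that $\omega\le\omega_0$. We apply Kac–Rice to the unknowns $(x,v)$, with $v\perp x$, and to the equations $\gamma=0$, $Wv+b=\mu v$. The Jacobian is block triangular, with absolute determinant $\det(\mu-W)^2$.

Let $\mathsf p$ be the density of $(h_3,h_4,a,\gamma,Wv+b)$ at its prescribed value. This vector consists of five nondegenerate scalars, which depend only on the restriction of $H$ to $\Pi={\rm span}(x,n)$, and of two independent vectors in $\Pi^\perp$. These two vectors have coordinate variances $M_1/N$ and $(1+\Delta\rho)/N$, and their prescribed value is zero. The integral of $\mathsf p\,e^{2N\Omega}$ over $x$, $v$ and the windows is $e^{N(\theta+J+o(1))}$.

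Each scalar is a combination of the symmetric coefficient tensors evaluated with all their arguments in $\Pi$. Each component of the two vectors has just one argument outside $\Pi$. Since the degrees are at least three, the correlations between the two frames are as follows:

- $O(\omega^3)$ between the scalars;
- $O(\omega^2)$ between components along the same direction orthogonal to $\Pi+\Pi'$, different such directions being independent;
- $O(\omega)$ among the bounded number of variables not in the previous item.

The joint covariance determinant is therefore at least $\frac12(1-C\omega^4)^N$ times the product of the separate ones. The joint quadratic form is at least that of the ten scalars, and hence at least $1-C\omega^3$ times the sum of the separate forms. So the joint density is at most $C\,\mathsf p\,\mathsf p'e^{CN\omega^3}$.

The compressions of $W$ and $W'$ to $(\Pi+\Pi')^\perp$ are unaffected by the conditioning. By Lemma 3(a), the Jacobians contribute at most $e^{4N(\Omega+o(1))}$.

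For independent uniform frames, $\mathbb P(\omega\ge y)\le8e^{-Ny^2/2}$. Fix $\omega_0$ with $C\omega_0<\frac14$. Then the factor $e^{CN\omega^3}$ has bounded average over $\omega\le\omega_0$. This class satisfies (21).

*Pairs with $|r|<r_0$ and $\omega>\omega_0$.* Condition as in the first class. Terms of $H$ of different degrees in the coordinates of $E$ are independent. The projections on $E$ of the six vectors $b,\gamma,\gamma',b',Wt,W't'$ have independent, identically distributed coordinates.

At $r=0$, the first of these six is independent of the other five. Those five are nondegenerate, because the quartic terms distinguish $Wt$ from $W't'$. Gaussian regression then gives $b_E=\tilde b+O(r)$ on $\mathcal G$. Here $\tilde b$ is centered Gaussian, has covariance at most $1/N$, and is independent of $(W,W',b')$. Similarly, $b\cdot t$ has conditional mean $O(r)$ and variance at most $1/N$.

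Let $y$ be the projection of $x'$ or of $n'$ on $x^\perp$. Then
$$
n\cdot y=b\cdot(\mu-W)^{-1}y\,/\sqrt\rho .
$$
The vector $(\mu-W)^{-1}y$ depends only on $(W,W',b')$, and it is bounded at gapped points. For small $r_0$, the event $|n\cdot y|>\omega_0$ at a counted pair on $\mathcal G$ therefore has conditional probability at most $e^{-c'N}$. The same holds for $n'\cdot x$. By Cauchy–Schwarz and Lemma 3(a), this class has exponent at most $2\theta-c'/2+o(1)$.

The constants $\omega_0,r_0,c,c'$ are uniform for data near $X^0$. Shrink $\mathcal N$ so that $-2J<\min(cr_0^2,c'/2)$. This proves (21).

By (20), (21) and the Paley–Zygmund inequality, the event $\mathcal G\cap\{Z\ge e^{N(\theta+J-o(1))}\}$ has probability at least $e^{-No(1)}$. We now use Gaussian isoperimetry [20]: the neighbourhood of radius $\sqrt N(\sqrt{2y}+\eta)$ of a set of standard Gaussian measure $e^{-Ny}$ has measure at least $1-e^{-N\eta^2/2}$. Changing the standard Gaussian coefficients of $H$ by $\sqrt N\,o(1)$ in Euclidean norm changes $H$ by $o(1)$ in $C^3$. Thus, with probability tending to one, each $H_s$ is $o(1)$-close in $C^3$ to a polynomial in this event.

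Take the product of the $k$ resulting families of points. We obtain $e^{N(\hat\Sigma(X)-o(1))}$ points, a fixed distance apart, at which $|\nabla F|=o(1)$. At these points $\nabla^2F$ has an inverse bounded independently of $\eta$, because they are gapped and $S(X)$ is invertible. The third derivatives are bounded as well. The inverse function theorem then gives a stationary point of $F$ within $o(1)$ of each of them. These stationary points are distinct. Their data and gaps change by $o(1)$, and they satisfy (3). Taking $\eta$ small completes the proof. ∎

*Proof of the Theorem.* The free energy of the uncoupled maximum is nonincreasing in $u$, since that point maximizes $\Theta-uf$ on a fixed set. Near each $u_d$ it is strictly decreasing, because the maximum is nondegenerate and $\nabla F\ne0$. Let $I_d$ be a small interval around its value at $u_d$. These intervals are ordered as claimed.

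By Lemma 2, for small $\delta$ every $f\in I_d$ is the free energy of $X^{\rm st}(u)$ and of $X^{\rm sol}(u')$, for some $u,u'$ near $u_d$. We prove that
$$
\Sigma(f)=\hat\Sigma(X^{\rm st}(u))=\max\{\hat\Sigma(X):\ X\in\mathcal N,\ F(X)=-f,\ S(X)\le0\},\tag{22}
$$
and that $\Sigma_{\rm sol}(f)=\hat\Sigma(X^{\rm sol}(u'))$. Both values are positive by (12).

For the lower bounds we apply Lemma 4. Lowering each $Y_s$ slightly from $X^{\rm st}$ makes $S$ negative definite, so the solutions produced there are states. Similarly, there are points with invertible $S$ arbitrarily close to $X^{\rm sol}$.

For the upper bounds, let $\mathcal K$ be the set of $(q,e)$ that obey (3) and have $|e_s|,\mu_s\le L$. Take $L$ so large that $\mathcal K$ contains every solution on $\mathcal G$, and also every point obeying (3) with $\Theta\ge0$. The latter is possible because $\theta\le C+\log\mu-c(\mu^2+e^2)$.

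On $\mathcal K$, equation (4) gives $\chi_s\ge1/(2L)$. Hence $Q_s=1+O(\delta)$, and the action converges uniformly as $\delta\to0$. By Lemma 1 and compactness, the following holds outside any fixed small neighbourhood $\mathcal U$ of $(q^0,e^0)$, once $\delta$ and $|u-u_d|$ are small:
$$
\mathcal A\le\hat{\mathcal A}(X^{\rm st})-c\qquad\text{on }\mathcal K\setminus\mathcal U .\tag{23}
$$

Apply Kac–Rice to $\nabla F$ on $\mathbb R^{kN}$. By Lemma 3(a) and Hölder's inequality, the expected number of solutions with given $(q,e)\in\mathcal K$ and a property $\mathcal E$ has density at most
$$
e^{N(\Theta+o(1))}\,\mathbb P(\mathcal E\mid q,e)^{1-1/m}
$$
for every fixed $m$. By (23) and Lemma 3(b), solutions near the level $f$ that are not gapped, or whose data lie outside $\mathcal N$, are exponentially negligible. By Lemma 3(c), the expected number with data in a closed subset of $\mathcal N$ has exponent at most the maximum of $\hat\Sigma$ on that subset.

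Gapped states have $S\le0$. Markov's inequality and the uniqueness in Lemma 2 now give the upper bounds. They also show that all but an exponentially small fraction of the states have data arbitrarily close to $X^{\rm st}$, and likewise for solutions and $X^{\rm sol}$. The statements about eigenvalues follow from Lemma 2 and the congruence after (5).

For $d\ge1$, the points $X^{\rm st}(u)$ and $X^{\rm sol}(u')$ are distinct and have the same free energy. The second is the unique unconstrained maximum at $u'$. Hence $\Sigma(f)<\Sigma_{\rm sol}(f)$.

Suppose that a saddle point obeying (3) had $F=-f$ and $\Theta=\Sigma(f)$. By (23) it would lie in $\mathcal U$. It would also be a stationary point of $\Theta$ on the level set $F=-f$. Parametrize this level set by eliminating $e_k$. Then $\Theta$ is strictly concave near $(q^0,e^0)$, by nondegeneracy. Its only stationary point there is the one given by $X^{\rm sol}(u')$, whose value is larger. This is a contradiction.

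Finally, the same upper and lower bounds at $u=u_{k-1}=0$, with no condition on $F$, give the statement about the unconstrained count. ∎

The proof shows where the usual classification stops. For one block, (9) is a scalar identity. A maximum of the action over stable solutions then has either $\zeta=0$ or $\bar S=0$, and in both cases it is a saddle point. For several blocks, marginal stability means $\det\bar S=0$, whereas stationarity requires the stronger condition $\bar S\zeta=0$. The maximum over stable solutions can therefore lie on the boundary of the stable region without being stationary.

The zero modes found there are not the Goldstone mode. Every null vector of (16) at $X^{\rm st}$ has components of both signs, while $\zeta$ is positive in all SSB blocks. These modes increase the self-overlap of some blocks at the expense of others.

They are not due to a symmetry either. The equality $\beta_1=\beta_2$ served only to secure strict polygon inequalities. All the conditions we used are open, so they persist when the $\beta_s$ are perturbed independently. The number $k-1$ is the largest possible for a gapped solution with all $P_s<1$, since the matrix (15) has nonzero off-diagonal entries.

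In summary, a weak coupling between spherical $3+4$ models produces states with $0,1,\dots,k-1$ zero modes in one system, at increasing free energies. In the intervals where these zero modes are present, the SSB saddle point passes Plefka's test and still overcounts the states exponentially. The correct count is the constrained maximum (22). Our proof covers the intervals $I_d$, small $\epsilon$ and $\delta$, and the deterministic coupling (1). We have not analyzed the transitions between the intervals, or random couplings between the blocks.
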